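\documentclass[journal,onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\tap}{\operatorname{tap}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\CK}{C_{\mathrm{KRP}}}
\newcommand{\CS}{C_{\mathrm{SNC}}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\title{Key Relay and Secure Network Coding:\\An Unbounded Capacity Separation\\on Undirected Two-Terminal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Key relay turns the link keys of a quantum key distribution network into an end-to-end key by public discussion. Secure network coding uses the same links as private channels and has no public channel. We show that the two capacities are not within any constant factor of each other, even for two terminals. We construct undirected unit-capacity multigraphs, with specially chosen nonthreshold wiretap families, on which the ratio of the capacities is $\Omega((\log |E|)^{1/29})$, where $|E|$ is the number of edges. On these networks, a binary linear key relay protocol meets the cut-set bound in one shot, without interaction and with perfect secrecy. The converse covers nonlinear network codes of any block length, with two-way use of every edge, any finite number of rounds, and private randomness at every vertex. It holds even if the code need only produce a random key, with vanishing error and weak secrecy. The proof gives an entropy inequality for causal codes on a network built from an affine plane. It then accumulates the resulting loss through a recursive substitution of edges.
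\end{abstract}
\begin{IEEEkeywords}
Key relay, secure network coding, secret-key capacity, undirected networks, interactive communication.
\end{IEEEkeywords}

\section{Introduction}
A quantum key distribution (QKD) network supplies independent secret keys to neighboring nodes. Distant users obtain a common key through a \emph{key relay protocol} (KRP), in which nodes publish functions of their link keys. On a path $s-v-t$ with link keys $R_1,R_2$, for instance, the relay publishes $R_1+R_2$, and both users can then compute $R_1$. In \emph{secure network coding} (SNC)~\cite{CaiYeung}, the links are private channels, and the secret itself travels from $s$ through $v$ to $t$. In either setting, an eavesdropper learns the contents of one set of links from a prescribed family.

One-time pads turn a network code into a KRP. The question is how much is lost in the other direction. If the loss were at most a universal constant factor, the theory of SNC would determine the performance of every key relay network up to that factor.

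Kato, Fujiwara, and Tsurumaru~\cite{Kato} proved that KRP is equivalent to SNC supplemented by free public channels. They separated it from ordinary SNC in a one-shot problem with several user pairs, and conjectured that a single pair admits no gap. Ando \emph{et al.}~\cite{Ando} proved the single-pair equivalence for a one-symbol key. They also gave a four-terminal network on which KRP outperforms every linear causal code that uses each edge once. They left open whether there is a gap in capacity, and what survives when edges are reused or alphabets are enlarged.

We prove that the ratio of the two capacities is unbounded for a single pair of users. No algebraic restriction is placed on the network code. Thus the two-terminal equivalence of~\cite{Ando} does not extend to long keys, even up to a constant factor.

\subsection{Connections to Secret-Key Agreement and Network Coding}
Link keys form a pairwise independent network source~\cite{PIN}. When no link is exposed, Chan~\cite{Chan} identified its secret-key capacity with the multicast capacity of the undirected graph. A capacity gap for one common key therefore requires wiretapping. For directed networks with restricted wiretap sets, Cui, Ho, and Kliewer~\cite{Cui} showed that SNC can fall short of the cut-set bound. Our converse must also allow every edge to be used backward, and it must fail once public discussion is added.

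Unbounded gaps on undirected graphs are known for multiple unicast without secrecy. Coding beats routing~\cite{ZLL}, and any such advantage can be amplified~\cite{BGS}. Cao~\cite{Cao} proved that the cut bound can exceed the zero-error capacity of $k$ sessions by a factor $\Omega(\sqrt{\log k})$, including for nonlinear codes. These results do not compare KRP with SNC, and we do not use them.

Several of our tools are established. The KRP announces local syndromes, a form of linear discussion~\cite{ChanLinear}, for a code realized on a graph in the sense of Forney~\cite{Forney}. Lemma~\ref{lem:causal}(b) is an input--output inequality of the kind used in~\cite{HKL}. Lemma~\ref{lem:balance} rests on dependence balance~\cite{HekstraWillems,Maurer}. Lemma~\ref{lem:decouple} adapts the removal of correlations by random conditioning~\cite{Montanari,RaghavendraTan}. Lemma~\ref{lem:contract} adapts channel simulation by random binning~\cite{Cuff,YGA}. Repeated edge substitution with an additive loss at each level is familiar from diamond graphs in metric embedding~\cite{GNRS}. The new ingredients are the network and the entropy inequality of Theorem~\ref{thm:chain}.

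\subsection{Contributions and Organization}
\begin{enumerate}
\item We construct two-terminal networks and wiretap families on which the KRP capacity exceeds the SNC capacity by a factor $\Omega((\log|E|)^{1/29})$. A one-shot binary linear protocol attains the KRP capacity (Theorem~\ref{thm:main}).
\item On these networks, if the discussion has to travel over the links, any fixed fraction of the KRP capacity requires an unbounded number of discussion bits per link-key bit on some link. The separation also holds on simple graphs, for a suitable family of sets of compromised relay nodes (Corollary~\ref{cor:main}).
\end{enumerate}
Section~\ref{sec:model} defines the capacities and states the theorem. Section~\ref{sec:network} gives the network and its KRP. Section~\ref{sec:chain} proves the entropy inequality for one level of the construction, and Section~\ref{sec:recursion} adds up the levels. The Appendix proves the contraction lemma used there.

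\section{Key Relay, Network Codes, and Their Capacities}
\label{sec:model}
\subsection{Graph and Eavesdropping Model}
An instance consists of a finite loopless undirected multigraph $G=(V,E)$, terminals $s\ne t$, and a wiretap family $\Acal\subseteq2^E$ containing $\varnothing$. Every edge has unit capacity. The eavesdropper is passive, and a single scheme must be secure against each $A\in\Acal$. For $S\subseteq V$, let $E(S)$ be the set of edges with an endpoint in $S$, and let $\partial S$ be the set with exactly one. In a network with two distinguished ends, a \emph{cut} is a set $\partial S$ with $S$ containing exactly one end. Subscripts that are sets denote tuples. Logarithms have base two.

\subsection{The Two Capacities}
\begin{definition}[KRP]
In a KRP with budget $N$, each edge $e$ gives both endpoints a uniform $N$-bit string $R_e$. These strings are independent. The vertices may use independent private randomness and take part in a finite public discussion with transcript $P$. Then $s$ outputs $K$ and $t$ outputs $K'$. The eavesdropper sees $(P,R_A)$.
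\end{definition}

\begin{definition}[Network code]
\label{def:code}
In a \emph{code}, the vertices have independent finite-valued private variables $Z_v$, with arbitrary distributions. There is a finite ordered list of transmissions, each assigned an edge and a direction. The $\tau$th transmission $M_\tau$ is any function of its sender's private variable and of the earlier transmissions on edges at the sender. The \emph{transcript} $Y_e$ lists all transmissions on $e$, in both directions. The terminals output $K$ and $K'$, computed from their private variables and incident transcripts. The eavesdropper sees $Y_A$. The code has budget $N$ if $H(Y_e)\le N$ for every $e$.
\end{definition}

This includes every code sending at most $N$ bits per edge, and in particular the models D0, D1, and D2 of~\cite{Ando} with $N=\log|F|$. Transmission of a source message is the case in which $K$ is part of $Z_s$. A schedule that depends on the data is included by treating silence as a symbol recorded in $Y_e$.

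\begin{definition}[Capacity]
A rate $r$ is achievable if there are schemes with budgets $N\to\infty$ in which $K$ is uniform, $H(K)\ge rN-o(N)$, $\Pr[K\ne K']\to0$, and the mutual information between $K$ and the eavesdropper's observation is $o(N)$ for every $A\in\Acal$. The suprema of the achievable rates are $\CK$ for KRPs and $\CS$ for codes.
\end{definition}

\begin{theorem}[Unbounded separation]
\label{thm:main}
There is an absolute constant $c$ with the following property. For every power of two $p\ge2$, there are a two-terminal instance with $\log|E|\le cp^{29}$ and an integer $D\ge1$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\CK=D$. A binary linear KRP with $N=1$ attains this value with exact agreement and perfect secrecy, using neither interaction nor private randomness.
\item $\CS\le cD/p$.
\end{enumerate}
In particular, $\CK/\CS=\Omega((\log|E|)^{1/29})$, and the ratio tends to infinity with $p$.
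\end{theorem}
The ratio is finite, since (i) and the one-symbol equivalence~\cite[Sec.~V]{Ando} give $\CS\ge1$.

\subsection{Three Consequences of Causality}
Define the \emph{secret content} of a code by
\[
 \rho=\min_{A\in\Acal}H(K\mid Y_A)-H(K\mid K').
\]
By Fano's inequality, codes achieving rate $r$ have $\rho\ge rN-o(N)$.

The \emph{load} of an edge $e$ in one direction is the sum, over transmissions $M_\tau$ on $e$ in that direction, of the entropy of $M_\tau$ given all earlier transmissions on $e$. The two loads add up to $H(Y_e)$.

\begin{lemma}
\label{lem:causal}
Every code has the following properties, for every $S\subseteq V$.
\begin{enumerate}[label=(\alph*)]
\item Given the transmissions on $\partial S$ up to any time, $Z_S$ and $Z_{V\setminus S}$ are independent. These transmissions and $Z_S$ determine the transmissions on $E(S)$ up to that time.
\item $H(Y_{E(S)}\mid Z_S)$ is at most the total load entering $S$.
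\item If deleting an edge set $\kappa$ separates $s$ from $t$, then $\rho\le H(Y_\kappa\mid Y_A)$ for every $A\in\Acal$.
\end{enumerate}
\end{lemma}
\begin{proof}
The second assertion of (a) follows by induction on time. A given boundary history occurs exactly when each side, on receiving its incoming part, produces its outgoing part. This is the intersection of a condition on $Z_S$ and a condition on $Z_{V\setminus S}$, which proves the first assertion.

For (b), apply the chain rule in time order. A transmission sent from $S$ contributes zero. One entering $S$ contributes at most its term in the load.

For (c), let $S$ be the component of $s$ after deletion of $\kappa$. By (a),
$H(K\mid Y_\kappa)\le H(K\mid Y_{\partial S})=H(K\mid Y_{\partial S},K')\le H(K\mid K')$.
Now use $H(K\mid Y_A)\le H(Y_\kappa\mid Y_A)+H(K\mid Y_\kappa)$.
\end{proof}

\section{The Network and Its KRP}
\label{sec:network}
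Fix a power of two $p\ge2$. Table~\ref{tab:parameters} defines the other parameters. All constants implicit in $O(\cdot)$ are absolute.

\begin{table}[ht]
\caption{Parameters of the construction.}
\label{tab:parameters}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\nu=p^2+p$ & Number of lines in the affine plane of order $p$\\
$d=p^3$ & Dimension processed by one stage\\
$B=2d^2$ & Dimension carried by a chain\\
$L$ & Number of ordered bases of $\F_2^B$, so $2B\le L\le2^{B^2}$\\
$q=B/d$ & Number of parallel copies\\
$\epsilon=p^{-13}$ & Weight used in the converse\\
$k=Bp^{11}$ & Number of levels\\
$D=B^k$ & Key length\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Linear Forms on an Affine Plane}
The affine plane of order $p$ has $p^2$ points. Each point lies on $p+1$ lines, and distinct points $x,y$ lie on a unique line $xy$.

Let $\sigma=(b_1,\ldots,b_B)$ be an ordered basis of the space of linear forms on $\F_2^B$. By a rule that is the same for all $\sigma$, distribute $b_1,\ldots,b_d$ among the points, $p$ to each. Name the forms of point $x$ as $g_{x\ell}$, for $p$ of the lines $\ell$ through $x$. For the remaining line, let $g_{x\ell}$ be their sum. Thus $\sum_{\ell\ni x}g_{x\ell}=0$. Put
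\[
 z_x=\sum_{y\ne x}g_{y,xy},\qquad
 u_{x\ell}=g_{x\ell}+z_x,\qquad
 f_\ell=\sum_{x\in\ell}g_{x\ell},\qquad
 \bar u_\ell=\sum_{x\in\ell}u_{x\ell}.
\]
These forms satisfy
\begin{align}
 \sum_{\ell\ni x}u_{x\ell}&=z_x,\label{eq:invert}\\
 \sum_{\ell\ni x}\bar u_\ell&=\sum_{y\ne x}z_y,\label{eq:hub}\\
 u_{x\ell}&=f_\ell+\sum_{y\notin\ell}g_{y,xy}\qquad(x\in\ell).\label{eq:rankone}
\end{align}
The first identity holds because $p+1$ is odd. In the second, the left side is $\sum_{\ell\ni x}u_{x\ell}+\sum_{y\ne x}u_{y,xy}=z_x+z_x+\sum_{y\ne x}z_y$. The third follows by splitting $z_x$ according to whether $y\in\ell$.

By \eqref{eq:invert}, the $u_{x\ell}$ span the same space as $b_1,\ldots,b_d$. Fix a set $\mathcal I$ of $d$ incident pairs $(x,\ell)$ whose forms $u_{x\ell}$ are a basis of that space. One set $\mathcal I$ works for all $\sigma$.

\subsection{Stages and the Chain}
The \emph{stage} $\sigma$ has a left junction $v$, a right junction $v'$, two vertices $x,x'$ for each point, two vertices $\ell,\ell'$ for each line, and two hubs $o,o'$. Its edges have the following linear forms as labels. Mirror-image edges have equal labels.
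\begin{center}
\begin{tabular}{lll}
\toprule
Type & Endpoints & Labels\\
\midrule
Row & $v-x$ and $x'-v'$, $p$ edges each & The $p$ basis forms of $x$\\
Incidence & $x-\ell$ and $\ell'-x'$, for $x\in\ell$ & $u_{x\ell}$\\
Point--hub & $x-o$ and $o'-x'$ & $z_x$\\
Line--hub & $o-\ell$ and $\ell'-o'$ & $\bar u_\ell$\\
Column & $\ell-\ell'$, one for each $(x,\ell)\in\mathcal I$ & $u_{x\ell}$\\
Bypass & $v-v'$, $B-d$ edges & $b_{d+1},\ldots,b_B$\\
\bottomrule
\end{tabular}
\end{center}
From left to right, the vertex types are ordered $v,x,o,\ell,\ell',o',x',v'$.

The \emph{chain} consists of all $L$ stages in series, in any order, with consecutive stages sharing a junction. After the last stage comes a final bundle of $B$ parallel edges labeled by a basis. Thus the labels at either end of the chain form a basis. Write $\varphi_e$ for the label of $e$. The row, column, and bypass edges, together with the final bundle, are the \emph{main edges}. Let $\col(\sigma)$ be the set of column edges of stage $\sigma$, and put
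\[
 \tap(\sigma)=\{e\text{ in the chain}:\varphi_e\in\Span(b_{d+1},\ldots,b_B)\}.
\]
This set contains the bypass of $\sigma$ and also many edges of other stages.

Each stage defines five cuts of the chain, all containing its bypass edges. Their other edges are as follows.
\begin{itemize}
\item $\kappa_1(\sigma)$ and $\kappa_5(\sigma)$ contain the left and right row edges, respectively.
\item $\kappa_2(\sigma)$ and $\kappa_4(\sigma)$ contain the left and right incidence and point--hub edges, respectively.
\item $\kappa_3(\sigma)$ contains the column edges.
\end{itemize}
The odd cuts have $B$ edges, and the even cuts have $B+2p^2$. Let $\kappa_6(\sigma)$ be the cut $\kappa_1$ of the next stage, or the final bundle if $\sigma$ is last.

\subsection{Recursion and Wiretap Sets}
Let $\Ncal_0$ be one edge, labeled by the identity on $\F_2$. Obtain $\Ncal_j$ from $\Ncal_{j-1}$ by replacing each edge with a chain. An edge of $\Ncal_j$ is then a sequence $(e_1,\ldots,e_j)$ of chain edges. Label it by the form $\varphi_{e_1}\otimes\cdots\otimes\varphi_{e_j}$ on $(\F_2^B)^{\otimes j}$. The labels at either end of $\Ncal_j$ again form a basis.

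Let $G_j$ consist of $q$ copies of $\Ncal_j$ in parallel between $s$ and $t$, indexed by $i=0,\ldots,q-1$. Let $\sigma^{(i)}$ be the cyclic shift of the basis $\sigma$ by $id$ positions. For $1\le n\le j$, define
\[
 A(n,\sigma)=\bigcup_i\{(e_1,\ldots,e_j)\text{ in copy }i:e_n\in\tap(\sigma^{(i)})\}.
\]
The family $\Acal_j$ consists of these sets, for all $n$ and $\sigma$, and of $\varnothing$.

The instance in Theorem~\ref{thm:main} is $(G_k,\Acal_k)$. A chain has $O(LB)$ edges, so $\log|E(G_k)|=O(kB^2)=O(p^{29})$.

\subsection{The Protocol}
Call an assignment of bits $(a_e)$ \emph{locally valid} if each vertex $v$ has a vector $\xi_v$ with $a_e=\varphi_e(\xi_v)$ for all edges at $v$.

\begin{lemma}
\label{lem:rigid}
For every locally valid assignment on $\Ncal_j$, there is a single vector $\xi$ with $a_e=\varphi_e(\xi)$ for all edges.
\end{lemma}
\begin{proof}
First consider one stage of a chain. Local validity means that the values at a vertex satisfy every linear relation among their labels. Subtract the assignment given by the vector of the left junction, so that all values on $\kappa_1$ vanish. The incidence edges at $x$ then have the same value $\gamma_x$ as the edge $x-o$. The edge $o-\ell$ has value $\sum_{x\in\ell}\gamma_x$. Relation \eqref{eq:hub} at $o$ becomes
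\[
 (p+1)\gamma_x+\sum_{y\ne x}\gamma_y=\sum_{y\ne x}\gamma_y,
\]
so $\gamma_x=0$. Hence the vector of the left junction gives all the original values in the left half of the stage, including those on $\kappa_3$. The same holds on the right. The labels on $\kappa_3$ form a basis, so the two junction vectors agree. This proves the lemma for the chain.

Now use induction on $j$. The values on the chain replacing an edge $e$ of $\Ncal_{j-1}$ are locally valid for that chain, so they come from a vector $\xi_e\in\F_2^B$. At an endpoint $v$ of $e$, we have $\xi_e=(\varphi_e\otimes\mathrm{id})(\xi_v)$, because the end labels of a chain form a basis. Each of the $B$ coordinates of $(\xi_e)_e$ is therefore locally valid on $\Ncal_{j-1}$. Apply the induction hypothesis to each coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Each nonterminal vertex $v$ announces the coset of its incident bits modulo the subspace $\{(\varphi_e(\xi))_{e\text{ at }v}\}_\xi$. By Lemma~\ref{lem:rigid}, the kernel of the linear map $R_E\mapsto P$ consists of the assignments given by one vector $\xi_i\in(\F_2^B)^{\otimes k}$ in each copy. Fix a linear right inverse $\hat R$ on the image of this map. Then
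\[
 R_e=\hat R(P)_e+\varphi_e(\xi_i)\qquad(e\text{ in copy }i)
\]
defines vectors $\xi_i$ that are jointly uniform and independent of $P$. Both terminals can compute all of them. They output the $D$-bit key $K=\sum_i\xi_i$.

Fix $A=A(n,\sigma)$. Let $\mathcal X_i\subseteq\F_2^B$ be the common kernel of the last $B-d$ forms of $\sigma^{(i)}$. These spaces are spanned by the $q$ consecutive blocks of the basis dual to $\sigma$, so they sum to $\F_2^B$. Translate $\xi_i$ by any vector in
\[
 (\F_2^B)^{\otimes(n-1)}\otimes\mathcal X_i\otimes(\F_2^B)^{\otimes(k-n)}.
\]
This leaves $(P,R_A)$ unchanged, and such translations produce every translation of $K$. Thus $K$ is uniform given $(P,R_A)$.

For the upper bound, take in copy $i$ the edges $\kappa_3(\sigma^{(i)})\times\kappa_1(\sigma)^{k-1}$. Together they form a cut, with at most $qdB^{k-1}=D$ edges outside $A=A(1,\sigma)$. In any KRP, the two sides of a cut are independent given $P$ and the keys on the cut; this is the argument of Lemma~\ref{lem:causal}(a), as in~\cite[Sec.~V-A]{Ando}. Hence $H(K\mid P,R_A)\le DN+H(K\mid K')$, and $\CK\le D$.
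\end{proof}

\section{The Cost of Causal Coding on One Chain}
\label{sec:chain}
Identity \eqref{eq:rankone} explains why the labels are difficult to realize by transmissions. Given the rows of the points off a line $\ell$, all labels at the vertex $\ell$ depend on just one further form, $f_\ell$. If the rows are independent, the points on $\ell$ can therefore reveal only about one unit of new information to that vertex. All lines together obtain $O(p^2)$ units, while the columns should carry $p^3$. A code need not follow the labels, however. We show that secrecy forces a similar conclusion for any code that wastes little capacity.

Draw a \emph{random cut} of the chain as follows. Choose $\sigma$ uniformly. Take each of $\kappa_2,\kappa_4$ with probability $\epsilon$, and each of $\kappa_1,\kappa_3,\kappa_5$ with probability $(1-2\epsilon)/3$. Let $w_e$ be the probability that $e$ belongs to the cut. Then
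\begin{equation}
 \sum_ew_e=B+4\epsilon p^2.
 \label{eq:weight}
\end{equation}

Suppose that a chain is attached at its two ends to an arbitrary network, on which a code is run. Let $\Omega$ be the tuple of transcripts on the $2B$ chain edges at the ends. Define
\begin{equation}
 \Phi=\min_\kappa I(Y_\kappa;\Omega),\qquad
 \mu=\Ex_\sigma H(Y_{\col(\sigma)}\mid Y_{\tap(\sigma)}),
 \label{eq:phimu}
\end{equation}
where the minimum is over all cuts of the chain. Throughout, $\Ex$ averages over choices of stages and edges made independently of the execution. The entropy inside is evaluated for each fixed choice.

\begin{theorem}[Chain inequality]
\label{thm:chain}
There is an absolute constant $c_0$ such that, whenever $H(Y_e)\le N$ on every chain edge,
\[
 \sum_ew_eH(Y_e)-\Phi\ \ge\ \epsilon\left(\frac{\mu}{c_0}-p^2N\right).
\]
\end{theorem}

For the rest of this section, measure entropies in units of $N$. Then $H(Y_e)\le1$ and $H(\Omega)\le2B$. Define the \emph{excess} of a cut and its averages by
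\[
 \delta(\kappa)=\sum_{e\in\kappa}H(Y_e)-\Phi,\qquad
 \delta_i=\Ex\,\delta(\kappa_i(\sigma)),\qquad
 \eta=\delta_1+\delta_3+\delta_5.
\]
The definition of $\Phi$ gives
\begin{equation}
 H(Y_\kappa)\ge\Phi,\qquad 0\le H(Y_\kappa\mid\Omega)\le\delta(\kappa).
 \label{eq:excess}
\end{equation}
In particular, the main transcripts of a uniformly chosen stage have expected joint entropy at most $\eta$ given $\Omega$.

For a stage $\sigma$ and a line $\ell$, we use the following variables, omitting $\sigma$ when it is clear.
\begin{itemize}
\item $Z$ collects the private variables of all vertices of the stage except its left junction.
\item $X_\ell$ collects the left and right row transcripts of the points on $\ell$.
\item $U_\ell$ collects the column transcripts between $\ell$ and $\ell'$.
\item $\Pi_\ell$ collects all transcripts at $\ell$ and $\ell'$, including $U_\ell$.
\end{itemize}

\subsection{Private Randomness and Discarded Information}
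Let $\zeta=\zeta(\sigma)$ be the mutual information between $Z$ and the tuple of all main transcripts of the chain.

\begin{lemma}
\label{lem:loss}
We have $\Ex\zeta\le1+2\eta$ and
\[
 \Ex\sum_\ell H(\Pi_\ell\mid U_\ell,Z)\le\delta_2+\delta_4+O(p^2+\eta).
\]
\end{lemma}
\begin{proof}
Let $\Gamma=\kappa_1\cup\kappa_3\cup\kappa_5\cup\kappa_6$. These are the main edges meeting the vertices whose variables form $Z$, and they include the boundary of that vertex set. Lemma~\ref{lem:causal}(a) gives
\[
 \zeta=I(Z;Y_\Gamma)\le I(Z;\Omega)+H(Y_\Gamma\mid\Omega).
\]
The variables $Z$ of different stages are independent, so $\sum_\sigma I(Z(\sigma);\Omega)\le H(\Omega)\le2B\le L$. The last term has average at most $\eta+\delta_1$, by \eqref{eq:excess} and because the final bundle is recorded in $\Omega$. This proves the first assertion.

Write $h^+(\kappa)$ and $h^-(\kappa)$ for the total rightward and leftward loads on a cut. Their sum is $\Phi+\delta(\kappa)$. A cut of main edges satisfies $H(Y_\kappa\mid Z)\ge\Phi-\zeta$. We claim that
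\begin{equation}
 \Phi-\zeta\le h^+(\kappa_1)+h^-(\kappa_2),\qquad
 \Phi-\zeta\le h^+(\kappa_4)+h^-(\kappa_6).
 \label{eq:through}
\end{equation}
For the first inequality, apply Lemma~\ref{lem:causal}(b) to the set of left point vertices, and add both loads of every bypass edge. This bounds $H(Y_{\kappa_1}\mid Z)$. For the second, apply it to the right point vertices together with the right junction. This bounds $H(Y_{\kappa_6}\mid Z)$.

Let $b$ be the sum of the entropies of the bypass transcripts. Apply Lemma~\ref{lem:causal}(b) to each pair $\{\ell,\ell'\}$, allowing one unit for each of its two hub edges. This gives
\[
 b+\sum_\ell H(\Pi_\ell\mid Z)\le h^+(\kappa_2)+h^-(\kappa_4)+2\nu.
\]
On the other hand, $b+\sum_\ell H(U_\ell\mid Z)\ge H(Y_{\kappa_3}\mid Z)\ge\Phi-\zeta$. By \eqref{eq:through},
\[
 h^+(\kappa_2)\le\delta(\kappa_2)+\zeta+h^+(\kappa_1),\qquad
 h^-(\kappa_4)\le\delta(\kappa_4)+\zeta+h^-(\kappa_6).
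\]
Combining these bounds yields
\[
 \sum_\ell H(\Pi_\ell\mid U_\ell,Z)
 \le\delta(\kappa_2)+\delta(\kappa_4)+3\zeta+2\nu
 +\bigl[h^+(\kappa_1)+h^-(\kappa_6)-\Phi\bigr].
\]
Except at the last stage, $\kappa_6$ is the next stage's $\kappa_1$. The bracket therefore has average at most $\delta_1+B/L$.
\end{proof}

\subsection{Conditioning That Separates the Rows}
We next find an entropic substitute for \eqref{eq:rankone}. Put $m=d^2$ and split the basis as
\[
 \sigma=(\beta_0,\alpha,\beta_1,\ldots,\beta_{d-1}),
\]
where each block $\beta_i$ has $d$ members and $\alpha$ has $m$ members. For a line $\ell$, split every block as $\beta_i=(\beta_i^{\rm on},\beta_i^{\rm off})$. The two parts occupy the positions that, in the first block, belong to points on and off $\ell$.

The form $f_\ell$ is a fixed nonzero combination of the members of $\beta_0^{\rm on}$. Replace one fixed member occurring in it by $f_\ell$, obtaining another basis. In this basis, rotate the $m+1$ forms $(f_\ell,\alpha)$ cyclically, keep the others, and then undo the replacement. This defines a permutation $\theta_\ell$ of the stages, of order $m+1$. Let $T_\ell(\sigma)$ consist of
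\begin{itemize}
\item the left and right row transcripts in stage $\sigma$ of the points off $\ell$, and
\item the variables $U_\ell(\theta_\ell^n\sigma)$ for $1\le n\le m$.
\end{itemize}
Each stage $\theta_\ell^n\sigma$ in this list has the same $\beta_0^{\rm off}$ as $\sigma$, and its form $f_\ell$ is a member of $\alpha$. By \eqref{eq:rankone}, the edges recorded in $X_\ell$ and $T_\ell$ have labels in
\begin{equation}
 \Span(\beta_0^{\rm on})\quad\text{and}\quad\Span(\beta_0^{\rm off},\alpha),
 \label{eq:labels}
\end{equation}
respectively. All of them are main edges.

\begin{lemma}
\label{lem:decouple}
For every line, $\Ex H(U_\ell\mid T_\ell)\le4+\eta$. Moreover, one can choose, jointly with a uniform stage $\sigma$, a random set of main edges in $\tap(\sigma)$ whose tuple of transcripts $W$ satisfies
\[
 \Ex I(X_\ell;T_\ell\mid W)=O(1+p^{11}\eta)\qquad\text{for every }\ell.
\]
\end{lemma}
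\begin{proof}
The $m+1$ variables $U_\ell(\theta_\ell^n\sigma)$, $0\le n\le m$, have expected joint entropy at most $2B+(m+1)\eta$. Their joint entropy is at least the sum of the entropies of each given all the others. These $m+1$ terms have equal expectations, since $\theta_\ell$ preserves the uniform distribution. Thus $\Ex H(U_\ell\mid T_\ell)\le2B/(m+1)+\eta\le4+\eta$.

For the second assertion we use the following fact. Take an exchangeable sequence of random lists of chain edges, with transcripts $O_1,O_2,\ldots$, and put $\psi(n)=\Ex H(O_1,\ldots,O_n)$. Since conditioning reduces entropy, the increments $\Delta_n=\psi(n+1)-\psi(n)$ are nonincreasing. Also,
\begin{equation}
 \psi(n)\le2B+n\,\Ex H(O_1\mid\Omega).
 \label{eq:psi}
\end{equation}

\emph{Sampling other stages.}
Given $\sigma$, make the following choices independently for each line $\ell$ and each $i\in\{0,\ldots,d-1\}$.
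\begin{itemize}
\item Draw $B$ stages independently and uniformly among those whose part $\beta_0^{\rm on}$ equals the part $\beta_i^{\rm on}$ of $\sigma$. Let $\widehat X_{\ell i}$ collect their variables $X_\ell$.
\item Draw $B$ stages independently and uniformly among those whose pair $(\beta_0^{\rm off},\alpha)$ equals the pair $(\beta_i^{\rm off},\alpha)$ of $\sigma$. Let $\widehat T_{\ell i}$ collect their variables $T_\ell$.
\end{itemize}
Every sampled stage is marginally uniform. For $i=0$, the stage $\sigma$ and the $B$ samples of either kind are exchangeable. A variable $X_\ell$ involves one stage, and $T_\ell$ involves $m+1$. Hence $\Delta_B\le\psi(B+1)/(B+1)$ and \eqref{eq:psi} give
\begin{equation}
 \Ex H(X_\ell\mid\widehat X_{\ell0})\le2+\eta,\qquad
 \Ex H(T_\ell\mid\widehat T_{\ell0})\le2+(m+1)\eta.
 \label{eq:samples}
\end{equation}

\emph{Choosing $W$.}
Now let $O_i$ collect $\widehat X_{\ell i}$ and $\widehat T_{\ell i}$ over all lines. The edge lists of $O_0,\ldots,O_{d-1}$ are exchangeable, since permuting the blocks preserves the law of $\sigma$. Each satisfies $\Ex H(O_i\mid\Omega)\le\nu B(m+2)\eta$. For this sequence,
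\[
 \sum_{n=0}^{d-2}(n+1)(\Delta_n-\Delta_{n+1})
 \le\psi(d-1)\le2B+(d-1)\nu B(m+2)\eta.
\]
Consequently, some fixed $n\le d-2$ satisfies
\begin{equation}
 \Delta_n-\Delta_{n+1}\le\frac{4B}{d(d-1)}+\frac{2\nu B(m+2)}{d}\eta
 =O(1+p^{11}\eta).
 \label{eq:second}
\end{equation}
Take $W=(O_1,\ldots,O_n)$. By \eqref{eq:labels}, its edges have labels in $\Span(\alpha,\beta_1,\ldots,\beta_n)$, so they belong to $\tap(\sigma)$.

\emph{Exchanging blocks.}
Fix $\ell$. Exchanging $\beta_0^{\rm off}$ with $\beta_{d-1}^{\rm off}$ preserves the law of $\sigma$. It does not change the sampling rules for $\widehat X_{\ell0}$ or $W$, and it turns the rule for $\widehat T_{\ell0}$ into that for $\widehat T_{\ell,d-1}$. Thus
\begin{align*}
 \Ex I(\widehat X_{\ell0};\widehat T_{\ell0}\mid W)
 &=\Ex I(\widehat X_{\ell0};\widehat T_{\ell,d-1}\mid W)\\
 &\le\Ex I(O_0;O_{d-1}\mid W)=\Delta_n-\Delta_{n+1}.
\end{align*}
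Finally,
\[
 I(X_\ell;T_\ell\mid W)\le I(\widehat X_{\ell0};\widehat T_{\ell0}\mid W)
 +H(X_\ell\mid\widehat X_{\ell0})+H(T_\ell\mid\widehat T_{\ell0}).
\]
Equations \eqref{eq:samples} and \eqref{eq:second} finish the proof.
\end{proof}

\subsection{The Columns Receive Little New Information}
\begin{lemma}
\label{lem:balance}
For every stage $\sigma$ and every tuple $W$ of main transcripts,
\begin{align*}
 H(Y_{\col(\sigma)}\mid W)\le{}&2p^2+(\nu+1)\zeta\\
 &+\sum_\ell\bigl[H(\Pi_\ell\mid U_\ell,Z)+H(U_\ell\mid T_\ell)+I(X_\ell;T_\ell\mid W)\bigr].
\end{align*}
\end{lemma}
\begin{proof}
Let $\Pi$ list, in time order, all transmissions on the incidence, hub, and column edges of the stage. Let $\mathcal H_\tau$ consist of $W$, $Z$, and the part of $\Pi$ before time $\tau$. Then
\[
 H(Y_{\col(\sigma)}\mid W)-\zeta\le H(\Pi\mid W,Z)
 =\sum_{\tau\text{ in }\Pi}H(M_\tau\mid\mathcal H_\tau).
\]
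Transmissions sent by hubs or line vertices contribute zero, since all their inputs are in $\mathcal H_\tau$. The $2p^2$ point--hub edges contribute at most $2p^2$. Every remaining transmission goes from a point vertex to a line vertex.

Let $\mathcal T_\ell$ be the set of times of these transmissions into $\ell$ or $\ell'$. Split each of their terms as
\[
 H(M_\tau\mid\mathcal H_\tau)=H(M_\tau\mid\mathcal H_\tau,T_\ell)+I(M_\tau;T_\ell\mid\mathcal H_\tau).
\]
These transmissions belong to $\Pi_\ell$. The first terms therefore sum over $\mathcal T_\ell$ to at most
\[
 H(\Pi_\ell\mid T_\ell,Z)\le H(\Pi_\ell\mid U_\ell,Z)+H(U_\ell\mid T_\ell).
\]

For the second terms, follow the quantity $I(X_\ell;T_\ell\mid\mathcal H_\tau)$ through time. A transmission in $\Pi$ sent by $x$ or $x'$, with $x\in\ell$, is a function of $(X_\ell,\mathcal H_\tau)$. By the chain rule, revealing it lowers this quantity by exactly $I(M_\tau;T_\ell\mid\mathcal H_\tau)$. Every other transmission in $\Pi$ is a function of $(T_\ell,\mathcal H_\tau)$, because $T_\ell$ contains the row transcripts of all points off $\ell$. Revealing it cannot raise the quantity. Since the quantity stays nonnegative,
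\begin{align*}
 \sum_{\tau\in\mathcal T_\ell}I(M_\tau;T_\ell\mid\mathcal H_\tau)
 &\le I(X_\ell;T_\ell\mid W,Z)\\
 &\le I(X_\ell;T_\ell\mid W)+I(X_\ell;Z\mid T_\ell,W)\\
 &\le I(X_\ell;T_\ell\mid W)+\zeta.
\end{align*}
Sum over the $\nu$ lines.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Use the tuple $W$ of Lemma~\ref{lem:decouple}. It is part of $Y_{\tap(\sigma)}$, so $\mu\le\Ex H(Y_{\col(\sigma)}\mid W)$. Average Lemma~\ref{lem:balance} and insert Lemmas~\ref{lem:loss} and~\ref{lem:decouple}. For an absolute constant $c_1$, we obtain
\[
 \mu\le c_1\bigl(p^2+\delta_2+\delta_4+p^{13}\eta\bigr).
\]
Since $\epsilon=p^{-13}$ and $(1-2\epsilon)/3\ge1/4$,
\[
 \sum_ew_eH(Y_e)-\Phi=\epsilon(\delta_2+\delta_4)+\frac{1-2\epsilon}{3}\eta
 \ge\frac\epsilon4\left(\frac\mu{c_1}-p^2\right).
\]
Take $c_0=4c_1$.
\end{proof}

\section{From One Chain to an Unbounded Separation}
\label{sec:recursion}
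\subsection{Contracting a Chain to an Edge}
The quantity $\Phi$ in \eqref{eq:phimu} is a rate at which one edge can simulate the entire chain.

\begin{lemma}[Contraction]
\label{lem:contract}
Let $j\ge1$, and consider a code on $(G_j,\Acal_j)$ with secret content $\rho$. For each edge $e$ of $G_{j-1}$, let $\Phi_e$ be the value of $\Phi$ for the chain replacing $e$. For every $\gamma>0$, there are $n\ge1$ and a code on $(G_{j-1},\Acal_{j-1})$ with secret content at least $n(\rho-\gamma)$ and with $H(Y_e)\le n(\Phi_e+\gamma)$ for every $e$.
\end{lemma}

The two endpoints of $e$ simulate the two sides of a minimizing cut. Random binning removes the part of the cut transcript that is not needed to reproduce the behavior at the ends. The Appendix gives the proof.

\subsection{Adding the Losses}
Give an edge $e=(e_1,\ldots,e_j)$ of $G_j$ the weight $w_e=w_{e_1}\cdots w_{e_j}$. Since $k\epsilon p^2=B$ and $\exp(4)<55$, equation \eqref{eq:weight} gives
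\begin{equation}
 \sum_{e\in E(G_j)}w_e=q(B+4\epsilon p^2)^j\le55qB^j\qquad(0\le j\le k).
 \label{eq:total}
\end{equation}
Call a code on $(G_j,\Acal_j)$ an \emph{$(r,\lambda)$-code} if it has some real budget $N>0$ for which
\[
 \rho\ge rNB^j,\qquad\sum_ew_eH(Y_e)\le\lambda NB^j.
\]

\begin{lemma}
\label{lem:step}
Let $1\le j\le k$ and $\gamma>0$. An $(r,\lambda)$-code on $G_j$ yields an $(r-\gamma,\lambda'+\gamma)$-code on $G_{j-1}$, where
\[
 \lambda'=\lambda-\epsilon\left(\frac r{c_0}-\frac{55}p\right).
\]
\end{lemma}
\begin{proof}
Let $\mu_e,\Phi_e$ be the quantities \eqref{eq:phimu} for the chain replacing $e\in E(G_{j-1})$. We first show that
\begin{equation}
 \sum_ew_e\mu_e\ge\rho.
 \label{eq:secret}
\end{equation}
Replacing each edge of an $s$--$t$ separating set by a cut of its chain gives a separating set at the next level. Draw $j-1$ independent random cuts of the chain, and take their Cartesian product in all $q$ copies. This set separates $s$ from $t$ in $G_{j-1}$, and contains $e$ with probability $w_e$.

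Independently draw a uniform basis $\sigma$. Replace each selected edge in copy $i$ by the cut $\kappa_3(\sigma^{(i)})$ of its chain. The wiretap set $A(j,\sigma)$ exposes $\tap(\sigma^{(i)})$ in that chain, including the bypass part of this cut. By Lemma~\ref{lem:causal}(c) and subadditivity, $\rho$ is at most the sum of
$H(Y_{\col(\sigma^{(i)})}\mid Y_{\tap(\sigma^{(i)})})$
over the selected chains. Each $\sigma^{(i)}$ is uniform, so averaging gives \eqref{eq:secret}.

Now sum Theorem~\ref{thm:chain} over the chains with weights $w_e$. By \eqref{eq:total}, \eqref{eq:secret}, and $p^2q/B=1/p$,
\[
 \sum_ew_e\Phi_e\le\lambda NB^j-\epsilon\left(\frac{rNB^j}{c_0}-55p^2qNB^{j-1}\right)=\lambda'NB^j.
\]
Also $\Phi_e\le NB$, because a chain has a cut with $B$ edges. Apply Lemma~\ref{lem:contract} with a sufficiently small parameter $\gamma'$, and use the new budget $n(NB+\gamma')$.
\end{proof}

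\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $0<r<\CS/D$. Some code on $G_k$ with budget $N$ has $\rho\ge rNB^k$. By \eqref{eq:total}, it is an $(r,55q)$-code. Apply Lemma~\ref{lem:step} $k$ times. The final value of $\lambda$ is nonnegative. Letting $\gamma\to0$ gives
\[
 k\epsilon\left(\frac r{c_0}-\frac{55}p\right)\le55q.
\]
Since $k\epsilon=B/p^2=qp$, we conclude that $r\le110c_0/p$.
\end{proof}

\subsection{Limited Discussion and Compromised Relays}
\begin{corollary}
\label{cor:main}
The instances of Theorem~\ref{thm:main} have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Suppose that the free public channel is removed, and discussion must travel over the edges, with at most $aN$ bits on each edge. Intermediate vertices may process it arbitrarily. Then every achievable key rate is at most $c(1+a)D/p$.
\item Subdivide every edge. For $A\in\Acal_k$, let the eavesdropper learn everything held by the midpoints of the edges in $A$. On this simple graph, KRP achieves rate $D$, while every code has achievable rate at most $cD/p$.
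\end{enumerate}
\end{corollary}
\begin{proof}
For (a), let one endpoint of each edge generate $R_e$ and send it to the other. Followed by the discussion, this is a code with budget $(1+a)N$. Its eavesdropper sees only the exposed keys and part of the discussion.

For (b), each midpoint announces the sum of its two link keys. The endpoints then share the first of these keys, and the announcements are independent of all keys shared in this way. The original KRP can now be run. Conversely, merging each midpoint into one endpoint turns a code on the subdivided graph into a code on $G_k$, without giving the eavesdropper more information.
\end{proof}

\section{Conclusion}
For two terminals, key relay and secure network coding agree on whether one secret symbol can be shared~\cite{Ando}. For general wiretap families, however, their capacities can differ by an arbitrarily large factor. Long blocks, nonlinear operations, feedback, and private randomness do not remove the gap. Key relay starts with all link values in place and imposes its local relations afterward. A code must generate the values in some order. In our networks this costs a little capacity at each level, and the costs of different levels add.

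We have not optimized the exponent $1/29$, and the true order of the largest ratio remains undetermined. The construction uses a highly structured wiretap family. It gives no unbounded separation for planar graphs, or for several terminals facing a threshold adversary.

\appendices
\section{Proof of the Contraction Lemma}
We use the following standard consequence of random binning~\cite[Thm.~1]{OSRB}. Let $(J^n,T^n)$ consist of $n$ independent copies of a finite-valued pair $(J,T)$. If $a=0$ or $0<a<H(J\mid T)$, there are maps $F_n$ into $\{0,1\}^{\lfloor na\rfloor}$ such that the law of $(F_n(J^n),T^n)$ is within $o(1)$, in total variation, of the product of the uniform law and the law of $T^n$. We also use that a change of $o(1)$ in total variation changes the entropy of a variable with $2^{O(n)}$ values by $o(n)$.

\paragraph{Simulation without compression}
For each edge $e$ of $G_{j-1}$, let $\Omega_e$ be the end transcripts of its chain. Choose a cut attaining $\Phi_e$, with transcript $C_e$. Assign each interior vertex of the chain to the end on its side of this cut. Assign each vertex of $G_{j-1}$ to itself.

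Form a list $J_1,\ldots,J_M$ of \emph{retained variables}. It starts with the private variables of the vertices of $G_{j-1}$. It continues, in time order, with all transmissions occurring in some $\Omega_e$ or $C_e$. The \emph{owner} of a variable is the vertex of $G_{j-1}$ to which its producer is assigned. A vertex has access to the variables it owns and to those sent to its side across a chosen cut.

The conditional law of $J_i$ given $J_{<i}$ depends only on variables accessible to its owner. This is immediate if the producer belongs to $G_{j-1}$. Otherwise, let $S$ be the set of interior vertices on the producer's side of its chain. All earlier transmissions on $\partial S$ are retained and accessible. Together with $Z_{V\setminus S}$, they determine $J_{<i}$. Lemma~\ref{lem:causal}(a) proves the assertion.

The owners can thus generate the retained variables with their original joint law, sending only $C_e$ over $e$. The terminals can compute their original outputs.

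\paragraph{Hashing the cut transcripts}
Call a transmission \emph{inner for $e$} if it occurs in $C_e$ but not in $\Omega_e$. Let $O_e$ collect all retained variables that are not inner for $e$. Lemma~\ref{lem:causal}(a), applied to the interior of the chain, gives $H(C_e\mid O_e)=H(C_e\mid\Omega_e)$.

For $J_i$ inner for $e$, let $T_i$ consist of $O_e$ and the earlier transmissions inner for $e$. Note that $T_i$ determines $J_{<i}$. Put
\[
 a_i=\max\{0,\,H(J_i\mid T_i)-\gamma/(4M)\}.
\]
The sum of these rates for $e$ is at least $H(C_e\mid\Omega_e)-\gamma/4$.

Take $n$ independent executions. Let $Q_i$ be the hash of $J_i^n$ at rate $a_i$ supplied by the binning statement for $(J_i,T_i)$. Let $Q_e$ collect the hashes for $e$, and let $Q$ collect all hashes. The chain rule gives
\[
 H(Q_e\mid O_e^n)\ge\sum_iH(Q_i\mid T_i^n)=n\sum_ia_i-o(n),
\]
where the sums are over transmissions inner for $e$. Since $H(Q_e)\le n\sum_ia_i$, we have $I(Q_e;O_e^n)=o(n)$. As $Q_e$ is a function of $C_e^n$, we also have
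\begin{equation}
 H(C_e^n\mid Q)\le nH(C_e)-H(Q_e)\le n(\Phi_e+\gamma/4)+o(n).
 \label{eq:compressed}
\end{equation}

Let $A'\in\Acal_{j-1}$. The union $A$ of the chains replacing its edges belongs to $\Acal_j$, and $C_{A'}$ is part of $Y_A$. For $e\in A'$, the hash $Q_e$ is determined by $C_{A'}^n$. For $e\notin A'$, the tuple $O_e^n$ determines $K^n$, $C_{A'}^n$, and the hashes of all other chains. Revealing $Q_e$ therefore costs at most $I(Q_e;O_e^n)$ bits of equivocation. Revealing the hashes one chain at a time gives
\begin{equation}
 H(K^n\mid C_{A'}^n,Q)-H(K^n\mid K'^n,Q)\ge n\rho-o(n).
 \label{eq:preserved}
\end{equation}

\paragraph{Choosing the hashes in advance}
Now draw all $Q_i$ independently and uniformly at the start, and give them to every vertex. Generate the blocks $J_i^n$ in order, as above. At an inner transmission, the owner conditions its sampling law on the hash being $Q_i$. If that event has probability zero, it uses a fixed value. This requires only accessible information.

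Compare this experiment with the previous one, placing $Q_i$ immediately before $J_i^n$ in both. Their conditional laws differ only at the steps that draw a hash. In the previous experiment, $Q_i$ is within $o(1)$ of being uniform and independent of its entire past, because that past is a function of $T_i^n$. There are at most $M$ such steps. The two joint laws are therefore within $o(1)$ in total variation. Hence \eqref{eq:compressed} and \eqref{eq:preserved} also hold in the new experiment.

Fix $n$ large enough that their $o(n)$ terms are at most $n\gamma/4$. Each value $\omega$ of $Q$ specifies a code on $G_{j-1}$ in the sense of Definition~\ref{def:code}. Run one independent copy for every value $\omega$, and concatenate the outputs. Since $Q$ is uniform, each entropy of the combined code is the corresponding entropy given $Q$, multiplied by the number of values of $Q$. Multiplying $n$ by that number proves Lemma~\ref{lem:contract}.\hfill$\square$

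\begin{thebibliography}{99}
\bibitem{CaiYeung} N.~Cai and R.~W. Yeung, ``Secure network coding on a wiretap network,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, 2011.
\bibitem{Kato} G.~Kato, M.~Fujiwara, and T.~Tsurumaru, ``Advantage of the key relay protocol over secure network coding,'' \emph{IEEE Trans. Quantum Eng.}, vol.~4, 2023, arXiv:2111.13328.
\bibitem{Ando} Y.~Ando, E.~Chen, G.~Kato, T.~Tsurumaru, D.~Zhang, and D.~Zvada, ``Key relay and secure network coding: One-shot equivalence and separation on undirected networks,'' arXiv:2611.16776, 2026.
\bibitem{PIN} S.~Nitinawarat, C.~Ye, A.~Barg, P.~Narayan, and A.~Reznik, ``Secret key generation for a pairwise independent network model,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, 2010.
\bibitem{Chan} C.~Chan, ``The hidden flow of information,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{Cui} T.~Cui, T.~Ho, and J.~Kliewer, ``On secure network coding with nonuniform or restricted wiretap sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~1, 2013.
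\bibitem{ZLL} X.~Zhang, B.~Li, and Z.~Li, ``Network coding can beat routing in undirected multiple-unicast networks,'' arXiv:2610.09367, 2026.
\bibitem{BGS} M.~Braverman, S.~Garg, and A.~Schvartzman, ``Network coding in undirected graphs is either very helpful or not helpful at all,'' arXiv:1608.06545, 2016.
\bibitem{Cao} C.~Cao, ``An $\Omega(\sqrt{\log k})$ to $O(\log k)$ gap between the cut bound and network coding capacity in undirected multiple-unicast networks,'' arXiv:2612.43920.
\bibitem{ChanLinear} C.~Chan, N.~Kashyap, P.~K. Vippathalla, and Q.~Zhou, ``One-shot perfect secret key agreement for finite linear sources,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{Forney} G.~D. Forney, Jr., ``Codes on graphs: Normal realizations,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.
\bibitem{HKL} N.~J.~A. Harvey, R.~Kleinberg, and A.~R. Lehman, ``On the capacity of information networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.
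\bibitem{HekstraWillems} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, 1989.
\bibitem{Maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.
\bibitem{Montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.
\bibitem{RaghavendraTan} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM--SIAM SODA}, 2012.
\bibitem{Cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
\bibitem{YGA} M.~H. Yassaee, A.~Gohari, and M.~R. Aref, ``Channel simulation via interactive communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~6, 2015.
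\bibitem{GNRS} A.~Gupta, I.~Newman, Y.~Rabinovich, and A.~Sinclair, ``Cuts, trees and $\ell_1$-embeddings of graphs,'' \emph{Combinatorica}, vol.~24, no.~2, 2004.
\bibitem{OSRB} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.
\end{thebibliography}
\end{document}
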